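\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}

\title{A Short Proof of the Finite-time Consensus Criterion\\ for Multi-dimensional Signum Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single integrators on a connected undirected graph are considered, each applying either a signum function or a locally Lipschitz direction-preserving function to its local disagreement. A theorem of Wei, Besselink, Wu, Sandberg and Johansson states that all Filippov solutions reach a static consensus in finite time precisely when exactly one agent is Lipschitz, or the network consists of two signum agents. A short and elementary proof is given. One differential inequality for the Laplacian quadratic form yields both the convergence and its failure with two or more Lipschitz agents, and an average of $n$ vectors settles the case of $n>2$ signum agents. No generalized gradient, invariance principle or Schur complement is needed.
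\end{abstract}

\section{Introduction}

In a consensus problem, agents that see only their neighbors have to agree on a common state \cite{OFM}. Linear protocols produce agreement only in the limit. This paper concerns protocols that produce it after a \emph{finite} time.

Such protocols have been built from fractional powers \cite{WangXiao} and from signum functions, the latter applied either to each state difference \cite{Chen} or to the sum of the differences at a node \cite{Cortes06}. With the signum of the sum, the agents may agree and then drift together forever. This was observed in \cite{WECS}, where a node with a continuous control law is shown to restore asymptotic convergence for scalar agents. For agents in $\R^k$ on a connected undirected graph, Wei, Besselink, Wu, Sandberg and Johansson \cite[Theorem~10]{WBWSJ} characterized finite-time consensus by the number of agents whose control law is Lipschitz. The sufficiency part has an analogue for rigid-body attitudes in \cite{Attitude}, where necessity is conjectured.

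The only proof of this characterization known to us is the original one, which relies on non-smooth analysis. For sufficiency, it shows that $\ell_p$ balls are invariant and then invokes a finite-time invariance principle. For necessity, it computes the generalized gradients of the $\ell_p$ norms of the local disagreements to obtain an invariant sliding mode, reduces the dynamics on that mode by a Schur complement of the Laplacian \cite{vdS}, and appeals to backward uniqueness. Both invariance arguments treat $p<\infty$ and $p=\infty$ separately.

This paper makes three contributions. First, all of these steps are replaced by the inequality $\dot V\le c\,(W-\sqrt V)$, where $V$ is the Laplacian quadratic form and $W$ measures the disagreement among the Lipschitz agents. With at most one such agent, $W$ is zero and $V$ vanishes in finite time. With two or more, $W-MV$ decays at most exponentially near consensus, for a suitable constant $M$. Second, the case of more than two agents that all use the signum, which \cite{WBWSJ} addresses through a scalar three-agent example, is proved for every connected graph and every dimension. Third, the argument carries over to the component-wise signum, and to the part of the conjecture in \cite{Attitude} that concerns two or more Lipschitz agents.

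Several ingredients are borrowed. The use of $V$ for sufficiency follows \cite{Cortes06,WBWSJ}, and the integration of $\dot V\le-c\sqrt V$ is classical \cite{BB}. The drifting solution generalizes \cite[Example~5]{WECS}. Keeping a function positive by a linear differential inequality is the usual barrier argument, see, e.g., \cite{Ames}. To our knowledge, the term $W$ and the barrier $W-MV$ are new for this problem.

Section~\ref{s:prelim} collects the few facts that are needed about graphs and Filippov solutions, and Section~\ref{s:problem} describes the system. The proofs are in Section~\ref{s:main}, and Section~\ref{s:concl} concludes.

\textbf{Notation.} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $B(x,\delta)$ is an open Euclidean ball. We put $\|w\|_p=(\sum_\ell|w_\ell|^p)^{1/p}$ for $0<p<\infty$ and $\|w\|_\infty=\max_\ell|w_\ell|$, with the convention $1/\infty=0$. In $\R^n$, $\one$ is the all-ones vector and $e_j$ is the $j$-th unit vector.

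\section{Preliminaries}\label{s:prelim}

Throughout, $\calG$ is a connected undirected graph on $\calI=\{1,\dots,n\}$, $n\ge2$. Its weights $a_{ij}=a_{ji}$ are positive on edges and zero elsewhere. Its Laplacian $L$ is given by $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. This matrix is symmetric and its kernel is spanned by $\one$, so its range consists of the vectors whose entries sum to zero.

Let $h:\R^N\to\R^N$ be measurable and locally bounded. A \emph{Filippov solution} of $\dot x=h(x)$ is a locally absolutely continuous curve such that, for almost every $t$,
\[
\dot x\in\calF[h](x):=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}\overline{\mathrm{co}}\;h\big(B(x,\delta)\setminus S\big).
\]
Here $S$ ranges over Lebesgue null sets and $\overline{\mathrm{co}}$ is the closed convex hull. We use one result from the theory, namely that a Filippov solution exists on some interval $[0,T]$, $T>0$, from every initial condition; see \cite{Filippov} or \cite[Proposition~3]{Cortes08}. The following two standard facts (cf.\ \cite{Paden}) come straight from the definition.

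\begin{lem}\label{l:fil}
Let $x\in\R^N$.
\begin{enumerate}
\item[(i)] If $P$ is a matrix and $Ph$ is continuous at $x$, then $P\nu=Ph(x)$ for all $\nu\in\calF[h](x)$.
\item[(ii)] If every ball around $x$ contains a point at which $h$ is continuous and takes the value $\nu$, then $\nu\in\calF[h](x)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For each $\varepsilon>0$, the closed convex set $\{\nu\mid\|P\nu-Ph(x)\|\le\varepsilon\}$ contains $h(B(x,\delta))$ for small $\delta$, and hence contains $\calF[h](x)$. (ii) A point of $B(x,\delta)$ is a limit of points of $B(x,\delta)\setminus S$, so $\nu$ lies in the closure of $h(B(x,\delta)\setminus S)$ for all $\delta$ and $S$.
\end{proof}

\section{Problem formulation}\label{s:problem}

Agent $i\in\calI$ has state $x_i\in\R^k$ and obeys
\begin{equation}\label{e:sys}
\dot x_i=f_i(y_i),\qquad y_i=\sum_{j=1}^na_{ij}(x_j-x_i).
\end{equation}
We stack these equations as $\dot x=h(x)$ and $y=-\bar Lx$, where $\bar L=L\otimes I_k$. Note that $\sum_iy_i=0$. The consensus space is $\calC=\{\one\otimes\bar x\mid\bar x\in\R^k\}$. A maximal Filippov solution \emph{converges to consensus in finite time} if there are $t^*\ge0$ and a constant $\bar x\in\R^k$ with $x(t)=\one\otimes\bar x$ for all $t\ge t^*$.

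Disagreement is measured by
\[
V(x)=x^\top\bar Lx=\sum_{i<j}a_{ij}\|x_i-x_j\|^2,
\]
which vanishes exactly on $\calC$. On an edge we have $\|x_i-x_j\|\le\sqrt{V/a_{ij}}$. Summing along paths and over neighbors gives a constant $\beta>0$, depending only on $\calG$, such that
\begin{equation}\label{e:beta}
\|x_i-x_j\|\le\beta\sqrt V,\qquad\|y_i\|\le\beta\sqrt V\qquad\text{for all } i,j\in\calI .
\end{equation}

\textbf{Aim.} When each $f_i$ is either a signum or a Lipschitz function, decide whether all maximal Filippov solutions of \eqref{e:sys} converge to consensus in finite time.

\section{Main results}\label{s:main}

\subsection{Direction-preserving signum}

Fix $p\in(0,\infty]$.\footnote{Theorem~10 of \cite{WBWSJ} is printed with $p\in[0,\infty]$, although the signum is defined there only for $p\in[1,\infty]$. The formula for $\|w\|_p$ has no meaning at $p=0$. All other values are covered here.} For $w\in\R^k$, let $\sign(w)=w/\|w\|_p$ if $w\ne0$, and let $\sign(0)=0$.

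\begin{assum}\label{a:f}
The set $\calI$ is the disjoint union of $\calI_c$ and $\calI_d$, where
\begin{enumerate}
\item[(i)] for $i\in\calI_c$, the map $f_i$ is locally Lipschitz, $f_i(0)=0$, and $w^\top f_i(w)\ge0$ for all $w$;
\item[(ii)] for $i\in\calI_d$, $f_i=\sign$.
\end{enumerate}
\end{assum}

This is weaker than the assumption in \cite{WBWSJ}, where the maps in (i) must also be \emph{direction preserving}, that is, $f_i(w)$ is a positive multiple of $w$ for $w\ne0$.

Number the agents so that $1\in\calI_c$ if $\calI_c$ is nonempty, and define
\[
W(x)=\beta\sum_{i\in\calI_c}\|x_i-x_1\| .
\]
This function vanishes on $\calC$, and it vanishes identically if and only if $|\calI_c|\le1$.

\begin{lem}\label{l:key}
Under Assumption~\ref{a:f} there is $c>0$ such that, along every Filippov solution of \eqref{e:sys} and for almost every $t$,
\begin{equation}\label{e:key}
\dot V\le0\qquad\text{and}\qquad\dot V\le c\,\big(W-\sqrt V\big).
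\end{equation}
Moreover, every maximal solution is defined on $[0,\infty)$.
\end{lem}

\begin{proof}
Lemma~\ref{l:fil}(i), with $P$ the projection onto agent $i$, shows that almost everywhere
\begin{equation}\label{e:classical}
\dot x_i=f_i(y_i)\qquad\text{whenever } i\in\calI_c\text{ or }y_i\ne0 .
\end{equation}
Hence $y_i^\top\dot x_i=y_i^\top f_i(y_i)$ for all $i$. This number is non-negative for $i\in\calI_c$. For $i\in\calI_d$ it is at least $\kappa\|y_i\|$ with $\kappa=k^{-1/p}$, because $\|w\|_p\le k^{1/p}\|w\|$. Writing $D=\sum_{i\in\calI_d}\|y_i\|$, we obtain
\begin{equation}\label{e:diss}
\dot V=-2\sum_iy_i^\top\dot x_i\le-2\kappa D\le0 .
\end{equation}
Next, $\sum_iy_i=0$ gives
\[
V=\sum_iy_i^\top(x_1-x_i)\le\sqrt V\,(W+\beta D),
\]
where \eqref{e:beta} is applied to the factor $y_i$ for $i\in\calI_c$ and to the factor $x_1-x_i$ for $i\in\calI_d$. Thus $\beta D\ge\sqrt V-W$, which is also true when $V=0$. Inserting this in \eqref{e:diss} proves \eqref{e:key} with $c=2\kappa/\beta$.

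Finally, $V$ does not increase, so $y$ is bounded by \eqref{e:beta}. Each $f_i$ is bounded on bounded sets, so $\dot x$ is essentially bounded. A solution on a bounded interval therefore has a limit at its right end, from which it can be continued.
\end{proof}

The criterion of \cite{WBWSJ} can now be proved.

\begin{thm}\label{t:main}
Let $\calG$ be connected and undirected, let $p\in(0,\infty]$, and let Assumption~\ref{a:f} hold.
\begin{enumerate}
\item[(i)] For $n>2$, all maximal Filippov solutions of \eqref{e:sys} converge to consensus in finite time if and only if $|\calI_c|=1$.
\item[(ii)] For $n=2$, they all do so if and only if $|\calI_c|\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
Along a solution we write $V(t)$ for $V(x(t))$, and similarly for other functions.

\emph{Sufficiency.} If $|\calI_c|\le1$, then $W\equiv0$ and $\dot V\le-c\sqrt V$. If $V(t)>0$, then $V\ge V(t)>0$ on $[0,t]$, and integration gives $\sqrt{V(t)}\le\sqrt{V(0)}-ct/2$. Hence
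\[
x(t)\in\calC\qquad\text{for all } t\ge t^*:=2\sqrt{V(0)}/c .
\]
It remains to see that $x_1$ is constant from $t^*$ on. If $\calI_c=\{1\}$, then $\dot x_1=f_1(0)=0$ there by \eqref{e:classical}. If $n=2$ and $\calI_c=\emptyset$, then $\sign(y_1)+\sign(y_2)\equiv0$ because $y_2=-y_1$. By Lemma~\ref{l:fil}(i) the sum $x_1+x_2$ is then constant, and it equals $2x_1$ from $t^*$ on.

\emph{Necessity.} Two cases have to be excluded.

\emph{(1) Let $|\calI_c|\ge2$.} Let $\lambda>0$ be a Lipschitz constant on $\{\|w\|\le\beta\}$ for all $f_i$ with $i\in\calI_c$. Along a solution with $V\le1$, \eqref{e:beta} and \eqref{e:classical} give $\|\dot x_i\|\le\lambda\beta\sqrt V$ for these $i$. The function $W(t)$ is locally absolutely continuous, and by the triangle inequality
\begin{equation}\label{e:W}
\dot W\ge-K\sqrt V\quad\text{almost everywhere},\qquad K:=2n\lambda\beta^2 .
\end{equation}
Put
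\[
M=2K/c,\qquad U=W-MV,\qquad\Omega=\big\{x\mid U>0,\ V<1,\ 2M\sqrt V<1\big\}.
\]
There is a vector $z$ with $W(z)>0$. Since $U(\varepsilon z)=\varepsilon W(z)-\varepsilon^2MV(z)$, the set $\Omega$ contains $\varepsilon z$ for all small $\varepsilon>0$.

Take any maximal solution starting in $\Omega$. As $V$ does not increase, the bounds $V<1$ and $2M\sqrt V<1$ persist. By \eqref{e:key} and \eqref{e:W}, almost everywhere,
\begin{align*}
\dot U&\ge-K\sqrt V+2K\big(\sqrt V-W\big)\\
&=-2KU+K\sqrt V\,\big(1-2M\sqrt V\big)\ \ge\ -2KU .
\end{align*}
Thus $e^{2Kt}U(t)$ is non-decreasing, and
\begin{equation}\label{e:lower}
W(t)\ge U(t)\ge e^{-2Kt}\,U(0)>0\qquad\text{for all } t\ge0 .
\end{equation}
The solution never meets $\calC$.

\emph{(2) Let $\calI_c=\emptyset$ and $n>2$.} Fix $x\in\calC$ and $v\in\R^k$ with $\|v\|_p=1$. For each $j$, the entries of $\one-ne_j$ sum to zero, so $\one-ne_j=-Lz^j$ for some $z^j\in\R^n$. At the point $x+\varepsilon z^j\otimes v$, with $\varepsilon>0$, we have $y_j=-\varepsilon(n-1)v$ and $y_i=\varepsilon v$ for $i\ne j$. So $h$ is continuous there, with value $(\one-2e_j)\otimes v$. By Lemma~\ref{l:fil}(ii), these $n$ values belong to the convex set $\calF[h](x)$, and so does their average
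\[
\nu=\big(1-\tfrac2n\big)\,\one\otimes v\ne0 .
\]
Since $x\in\calC$ was arbitrary and $\nu\in\calC$, the curve $x(t)=t\nu$ is a Filippov solution. It never comes to rest.
\end{proof}

\begin{rem}
For $|\calI_c|\ge2$, the solutions constructed in \cite{WBWSJ} lie in the subspace where $y_i=0$ for all $i\in\calI_d$. The bound \eqref{e:lower} says more, since it holds for \emph{every} solution that starts in the nonempty \emph{open} set $\Omega$.
\end{rem}

The next example, a single-integrator version of \cite[Example~2]{Attitude}, illustrates the role of $W$.

\begin{exmp}
On a path with three nodes, consider
\[
\dot x_1=x_2-x_1,\qquad\dot x_2=\sign(x_1+x_3-2x_2),\qquad\dot x_3=x_2-x_3 .
\]
Here $W=\beta\|x_3-x_1\|$ and $W(t)=e^{-t}W(0)$. If $x_1(0)\ne x_3(0)$, consensus is never reached. If $x_1(0)=x_3(0)$, then $W$ stays zero and \eqref{e:key} forces consensus in finite time. So with two Lipschitz agents, starting outside $\calC$ does not by itself prevent finite-time consensus.
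\end{exmp}

\subsection{Component-wise signum}

The second protocol of \cite{WBWSJ} uses the map $\sign_c$, which applies the scalar signum to each coordinate. Its Lipschitz agents preserve the sign of each coordinate, so they satisfy Assumption~\ref{a:f}(i).

\begin{cor}
Theorem~\ref{t:main} remains true if $\sign$ is replaced by $\sign_c$ in Assumption~\ref{a:f}(ii).
\end{cor}

\begin{proof}
Equation \eqref{e:classical} still holds for $i\in\calI_c$. For $i\in\calI_d$, Lemma~\ref{l:fil}(i) applied to each nonzero coordinate of $y_i$ gives $y_i^\top\dot x_i=\|y_i\|_1\ge\|y_i\|$. Hence \eqref{e:diss} holds with $\kappa=1$. In case (2), take $v=[1,\dots,1]^\top$; then $\sign_c$ is continuous at $sv$ for $s\ne0$, with value $(s/|s|)v$. The remaining steps use only that the signum is measurable, bounded and odd.
\end{proof}

\subsection{Attitude synchronization}

This subsection is an application and plays no part in the proof of Theorem~\ref{t:main}. In axis-angle coordinates, the rigid bodies of \cite{Attitude} obey
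\begin{equation}\label{e:att}
\dot x_i=J(x_i)f_i(y_i),\qquad x_i\in B(0,\pi)\subset\R^3 .
\end{equation}
The matrix $J$ is given in \cite[Eq.~(12)]{Attitude}. We need only that it is continuous and satisfies $J(0)=I_3$ and $w^\top J(w)=w^\top$. The following result confirms the conjecture in \cite[Remark~2]{Attitude} for $|\calI_c|\ge2$.

\begin{prop}
Let $\calG$ be connected and undirected, and let Assumption~\ref{a:f} hold with $k=3$, $p=2$, $|\calI_c|\ge2$ and all $f_i$ direction preserving. Then there is a nonempty open set of initial conditions from which every maximal Filippov solution of \eqref{e:att} is defined on $[0,\infty)$ and never meets $\calC$.
\end{prop}

\begin{proof}
By Lemma~\ref{l:fil}(i), \eqref{e:att} holds almost everywhere whenever $i\in\calI_c$ or $y_i\ne0$. We first check, following \cite[Lemma~2]{Attitude}, that $m=\max_i\|x_i\|^2$ does not increase. For almost every $t$ we have $\dot m=2x_i^\top\dot x_i$ for each maximizing index $i$, because $m-\|x_i\|^2$ has a minimum at $t$. If $x(t)\in\calC$, choosing $i\in\calI_c$ gives $\dot m=0$. Otherwise, by connectivity, some maximizing $i$ has a neighbor with a different state. For this $i$,
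\[
2x_i^\top y_i=\sum_ja_{ij}\big(\|x_j\|^2-\|x_i\|^2-\|x_j-x_i\|^2\big)<0,
\]
and therefore $\dot m=2x_i^\top f_i(y_i)<0$.

Choose $\rho\in(0,\pi)$ such that $\|J(w)-I_3\|\le\frac12$ for $\|w\|\le\rho$. A maximal solution with $m(0)<\rho^2$ stays in the compact set $\{m\le\rho^2\}$, so it exists for all time. Since $f_i(y_i)$ is a non-negative multiple of $y_i$, it satisfies $y_i^\top\dot x_i\ge\frac12y_i^\top f_i(y_i)$ for all $i$, and $\|\dot x_i\|\le2\|f_i(y_i)\|$ for $i\in\calI_c$. The derivations of \eqref{e:key} and \eqref{e:W} then apply with $c/2$ and $2K$ in place of $c$ and $K$. Define $M$, $U$ and $\Omega$ with these constants. The bound \eqref{e:lower} was deduced from those two estimates alone, so it holds for solutions starting in $\Omega\cap\{m<\rho^2\}$. This open set contains $\varepsilon z$ whenever $W(z)>0$ and $\varepsilon>0$ is small enough.
\end{proof}

\section{Conclusion}\label{s:concl}

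On a connected undirected graph, the finite-time consensus criterion for networks of signum and Lipschitz agents follows from one dissipation inequality and one averaging argument. The signum agents dissipate $V$ at a rate of order $\sqrt V$, up to a defect proportional to the disagreement $W$ among the Lipschitz agents. If there is no defect, $\calC$ is reached in finite time. If there is one, then near consensus the first-order quantity $W$ can dominate the second-order quantity $V$, and it then decays at most exponentially. The same proof serves all $p$, all positive edge weights and both signum functions.

\end{document}
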